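# Universal approximation of shapes in intrinsic encirclement control of large groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which formations two opposing groups can reach when their controllers contain no description of the formation. We fix one differential game in $\mathbb R^d$ whose edge interactions are all given by one increasing analytic function $\varphi:[0,\infty)\to(0,1)$. Only the two unweighted graphs are designed. If $\sup\varphi\le 1/(d+1)$, then any two compact, affinely spanning shapes can be formed about a common center, to any accuracy and up to an orthogonal map for each group. The groups must be large, and the desired positions must be spread over the shapes. The Nash equilibrium trajectory converges from almost every initial state. The constant $1/(d+1)$ is sharp for the chasing group. The degrees can be bounded independently of the group size $N$, and for path-connected shapes $O(N)$ edges suffice, with a constant independent of the accuracy. With dense graphs, every player ends within $O(\sqrt{\log N}/N)$ of its desired position.

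## 1 Introduction

In encirclement control, a group of agents surrounds a target while holding a formation. The formation is usually written into the controller as a radius, a path or a list of distances. Intrinsic control has no such references. The agents obey a common interaction law, and the pattern results from who interacts with whom.

This idea was developed for reduced attitudes in [2,3] and for differential games in [4]. Zhou, Xu, Li, Wahlberg and Hu [1] applied it to an active group that chases and a passive group that flees, and studied local convergence to two concentric circles. Circular formations without a prescribed radius are also studied in [5]. In these works the patterns are special, and the interactions are tailored to them. A basic question remains: how much geometry can a graph carry by itself?

General shapes have been stabilized by supplying the agents with numerical data about them. Tensegrity and affine formation control use edge weights computed from the target [6,7]. Almost global convergence is known for triangulated formations with prescribed distances [8]. It was recently obtained in the plane on any connected graph, with prescribed distances and relative phases [9]. For oscillator networks, [10] selects one mirror pair of twisted states by tuning real weights, but other attractors may remain. We know of no earlier result in which one law and an unweighted graph produce an arbitrary shape almost globally.

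This paper makes three contributions. First, we show that intrinsic encirclement is universal for large groups. Under one fixed law, each group approximates any well-sampled shape $\Gamma$ with $\varphi(\operatorname{diam}^2\Gamma)<1/(d+1)$, from almost every initial state. Second, we show that this threshold cannot be raised for the active group. Third, we bound the communication needed. Bounded degree gives any fixed accuracy. For path-connected shapes the average degree need not grow with the accuracy. Dense graphs give an error $O(\sqrt{\log N}/N)$.

We keep the roles of the two groups in [1], but our interaction law is smooth and our group centers are weighted by degree. Approximation is unavoidable, since there are only finitely many graphs on $N$ vertices. We do not address collision avoidance during the motion.

The proofs draw on Connelly's stress matrices [11], the rank-deficiency argument of low-rank optimization [12], and barycentric placement relative to a simplex, as in sensor localization [13]. Here, however, there are no anchors and every edge acts on both of its ends. The simplex must therefore assemble itself while carrying the reaction of all other players.

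Section 2 formulates the problem. Section 3 gives a convergence criterion and constructs the graphs. Section 4 analyzes the game and proves sharpness. Section 5 gives examples, and Section 6 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|z\|_\infty=\max_i\|z_i\|$. A $d\times d$ matrix acts on a configuration point by point. The dimension is $d\ge2$, and $\theta=1/(d+1)$.

## 2 Problem formulation

We label the active group by $\sigma=+1$ and the passive group by $\sigma=-1$. Each player is a single integrator, $\dot x_i^\sigma=u_i^\sigma\in\mathbb R^d$. Group $\sigma$ communicates over a connected simple graph $\mathcal G^\sigma$, in which player $i$ has neighbor set $\mathcal N_i$ and degree $k_i$. The center of the group is
$$c^\sigma=\sum_i\pi_ix_i^\sigma,\qquad \pi_i=k_i\Big/\sum_jk_j .$$
For a regular graph this is the centroid. Each player knows the positions of its neighbors and the center of the opposing group.

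**Assumption 1.** The function $\varphi:[0,\infty)\to(0,1)$ is real analytic with $\varphi'>0$, and the gains satisfy $\alpha_+>\alpha_->0$.

This assumption is in force throughout. Write $\varphi_0=\varphi(0)$. The strategies will be
$$u_i^{\sigma*}=\sigma\alpha_\sigma\Big[c^{-\sigma}-x_i^\sigma+\frac1{k_i}\sum_{j\in\mathcal N_i}\big(1-\sigma\varphi(\|x_i^\sigma-x_j^\sigma\|^2)\big)(x_i^\sigma-x_j^\sigma)\Big].\tag{1}$$
Thus active players approach the passive group and repel their neighbors. Passive players flee the active group and attract their neighbors.

Player $i$ of group $\sigma$ has the cost
$$J_i^\sigma=\limsup_{T\to\infty}\Big[\frac12\int_0^T\big(q_i^\sigma(x)+\pi_i\|u_i^\sigma\|^2\big)dt+V^\sigma(x(T))\Big],\tag{2}$$
with $q_i^\sigma$ and $V^\sigma$ given in Section 4. The terminal term vanishes on trajectories that converge to the desired manifold.

**Definition 1.** Feedback laws are *Nash equilibrium strategies* if, from every initial state, no player can lower its cost by switching alone to another locally square-integrable input.

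**Definition 2.** A *shape* is a compact set $\Gamma\subset\mathbb R^d$ that lies in no hyperplane. We fix $v_0,\dots,v_d\in\Gamma$ spanning a simplex of maximal volume, and translate $\Gamma$ so that $\sum_av_a=0$. The shape is *admissible with margin* $\kappa>0$ if
$$\varphi(\operatorname{diam}^2\Gamma)\le\theta-\kappa .$$

If $\sup\varphi\le\theta$, every shape is admissible.

**Definition 3.** A list $p_1,\dots,p_N\in\Gamma$ is an *$(\varepsilon,\rho)$-sample* if every closed $\varepsilon$-ball centered in $\Gamma$ contains at least $\rho N$ of its entries.

We regard $p_i$ as the desired position of player $i$. For configurations $z^+,z^-$, define
$$\mathcal M(z^+,z^-)=\{x:\ x_i^\sigma=c+Q^\sigma z_i^\sigma,\ c\in\mathbb R^d,\ Q^\pm\in O(d)\}.$$

**Problem 1.** Fix $\varphi$ and $\alpha_\pm$. Given samples $p^\pm$ of two shapes, design $\mathcal G^\pm$ so that almost every Nash equilibrium trajectory converges to a stable manifold $\mathcal M(z^+,z^-)$ with $\|z^\sigma-p^\sigma\|_\infty$ small.

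## 3 Stability and balance on graphs

In this section we fix one group and drop its superscript.

### 3.1 Properties of the shape dynamics

As an intermediate device we use weighted graphs. These are symmetric nonnegative matrices $W=(w_{ij})$, with loops allowed and $k_i=\sum_jw_{ij}>0$. Put $D=\operatorname{diag}(k_i)$ and $\mathrm{vol}=\sum_ik_i$. We use the inner product $\langle f,h\rangle=\sum_i\pi_i\,f_i\cdot h_i$, with norm $\|\cdot\|_\pi$. Let $H=\{f\in\mathbb R^N:\langle f,\mathbf 1\rangle=0\}$, so that $H^d$ is the space of centered configurations.

With $g=1-\sigma\varphi$ and $s_{ij}=\|z_i-z_j\|^2$, define
$$F(x,y)=g(\|x-y\|^2)(x-y)-x,$$
$$\Psi_i(z)=-\frac\sigma{k_i}\sum_jw_{ij}F(z_i,z_j)=\frac1{k_i}\sum_jw_{ij}\big[\sigma z_j+\varphi(s_{ij})(z_i-z_j)\big].$$
Since $\sum_i\pi_i\Psi_i(z)=\sigma\sum_i\pi_iz_i$, the map $\Psi$ preserves $H^d$ and all its zeros are centered. We call these zeros *equilibria*.

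Put $z_i=x_i-c^\sigma$ and $\delta=c^+-c^-$. Then (1) reads $u_i^*=-\alpha_\sigma(\Psi_i(z)+\delta)$, and hence
$$\dot z=-\alpha_\sigma\Psi(z),\qquad \dot c^\sigma=-\alpha_\sigma\delta.\tag{3}$$
If $\Phi'=\varphi$, then $\Psi$ is the gradient, for $\langle\cdot,\cdot\rangle$, of
$$E(z)=\frac1{\mathrm{vol}}\sum_{i,j}w_{ij}\Big[\frac\sigma2z_i\cdot z_j+\frac14\Phi(s_{ij})\Big].$$

For scalar or vector valued $f,h$, define the stress form
$$S_z(f,h)=\frac1{\mathrm{vol}}\sum_{i,j}w_{ij}\Big[\sigma f_i\cdot h_j+\frac12\varphi(s_{ij})(f_i-f_j)\cdot(h_i-h_j)\Big],$$
and write $S_z(f)=S_z(f,f)$. Then $\langle\Psi(z),h\rangle=S_z(z,h)$, and the Hessian of $E$ is
$$\langle h,\Psi'(z)h\rangle=S_z(h)+B_z(h),\qquad B_z(h)=\frac1{\mathrm{vol}}\sum_{i,j}w_{ij}\varphi'(s_{ij})\big((z_i-z_j)\cdot(h_i-h_j)\big)^2.\tag{4}$$

**Definition 4.** A graph *encodes* $z^*\in H^d$ if:

- the orbit $O(d)z^*$ is the set of minimizers of $E$ on $H^d$;
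- the Hessian is positive definite transversally to this orbit;
- almost every solution of $\dot z=-\Psi(z)$ in $H^d$ converges to a point of the orbit.

**Definition 5.** Disjoint nonempty vertex sets $C_0,\dots,C_d$ form a *core* if $W=W_0+W_1$, where $W_0$ is symmetric, constant on each $C_a\times C_b$ and zero elsewhere, and
$$\|D^{-1/2}W_1D^{-1/2}\|\le\varphi_0/4 .$$

**Lemma 1.** *Suppose the graph has a core. Let $U\subset H$ consist of the functions with the same arithmetic mean on all $C_a$. Then $S_z(f)\ge\frac{\varphi_0}4\|f\|_\pi^2$ for all $z$ and all $f\in U$.*

**Proof.** The operator $P=D^{-1}W$ is self-adjoint, and $P\mathbf 1=\mathbf 1$. Since $\varphi$ increases,
$$S_z(f)\ge S_0(f)=\varphi_0\|f\|_\pi^2+(\sigma-\varphi_0)\langle f,Pf\rangle .$$
Write $f=h+t\mathbf 1$, where $h$ has zero sum on each $C_a$. Then $W_0h=0$, so $\|Ph\|_\pi\le\frac{\varphi_0}4\|h\|_\pi$. As $f\in H$, we have $t=-\langle h,\mathbf 1\rangle=-\langle Ph,\mathbf 1\rangle$ and $\|f\|_\pi\le\|h\|_\pi$. Therefore
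$$S_0(f)=S_0(h)-\sigma t^2\ge\Big(\varphi_0-\frac{\varphi_0}2-\frac{\varphi_0^2}{16}\Big)\|h\|_\pi^2\ge\frac{\varphi_0}4\|f\|_\pi^2.\qquad\square$$

Call $z$ *stiff* if $M=0$ is the only symmetric matrix with $(z_i-z_j)^{\rm T}M(z_i-z_j)=0$ on every edge. This holds if the edge vectors include those of a nondegenerate simplex, or sufficiently small perturbations of them. A stiff configuration spans $\mathbb R^d$.

**Theorem 1.** *If a connected weighted graph has a core and a stiff equilibrium $z^*$, then it encodes $z^*$.*

**Proof.** The space $U$ has codimension at most $d$ in $H$. By Lemma 1, every form $S_z$ has at most $d$ nonpositive eigenvalues on $H$. The coordinates of an equilibrium $z$ lie in the kernel of $S_z$. Consequently:

$(*)$ If an equilibrium $z$ spans $\mathbb R^d$, then $S_z\ge0$ on $H$, and its kernel is spanned by the coordinates of $z$.

For any equilibrium $\bar z$ we have $S_{\bar z}(\bar z)=0$, so
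$$E(z)-E(\bar z)=\frac12S_{\bar z}(z)+\frac1{4\,\mathrm{vol}}\sum_{i,j}w_{ij}\big[\Phi(s_{ij})-\Phi(\bar s_{ij})-\varphi(\bar s_{ij})(s_{ij}-\bar s_{ij})\big].\tag{5}$$
Each bracket is nonnegative, vanishes only at $s_{ij}=\bar s_{ij}$, and tends to infinity with $s_{ij}$.

Take $\bar z=z^*$. By $(*)$, $E(z)\ge E(z^*)$ on $H^d$. Equality holds exactly when $z=Qz^*$ for a matrix $Q$ that preserves all edge lengths. By stiffness this means $Q^{\rm T}Q=I$. In the same way, (4) is nonnegative at $z^*$ and vanishes only for $h=\Omega z^*$ with $\Omega$ skew-symmetric. Since the graph is connected, (5) also shows that $E$ has compact sublevel sets in $H^d$.

Now let $\bar z$ be any equilibrium with nonnegative Hessian. We claim that $S_{\bar z}\ge0$ on $H$. If $\bar z$ spans $\mathbb R^d$, this is $(*)$. Otherwise, take a unit vector $e$ orthogonal to all $\bar z_i$. For $f\in H$ and $h_i=f_ie$, the Hessian (4) equals $S_{\bar z}(f)$, which proves the claim. By (5), $\bar z$ is a minimizer.

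Thus every equilibrium outside $O(d)z^*$ has an unstable eigenvalue. Each has a neighborhood in which the solutions that never leave lie on a center-stable manifold of positive codimension [18, Theorem III.7]. Countably many such neighborhoods cover these equilibria. Taking preimages at integer times shows that they attract only a null set. Finally, every bounded solution of an analytic gradient system converges to one equilibrium [17]. $\square$

### 3.2 Balanced weights

Fix an admissible shape $\Gamma$ with margin $\kappa$, and put $\eta=\varphi_0/12$. When vertices are placed at points $p_i$, we call vertex $i$ *balanced* if $\sum_jw_{ij}F(p_i,p_j)=0$.

Let $\lambda_a(x)$ be the barycentric coordinates with respect to $v_0,\dots,v_d$. The functions $\ell_a=\lambda_a-\theta$ are linear, and $|u|_*=\max_a|\ell_a(u)|$ is a norm. Since $|\lambda_a(x)|$ is a ratio of simplex volumes, maximality gives $|\lambda_a|\le1$ on $\Gamma$. It follows that $|F(x,y)|_*\le5$ for $x,y\in\Gamma$.

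**Lemma 2.** *Let $x\in\Gamma$ and $f_a=F(x,v_a)$.*

*(i) The simplex with vertices $f_a$ contains the ball $|u|_*\le\kappa$. With respect to this simplex, every $u$ with $|u|_*\le\kappa/2$ has all barycentric coordinates at least $\kappa/13$.*

*(ii) If $\Gamma$ is path-connected and $K=\lceil20d/\kappa\rceil$, there are $y_1,\dots,y_K\in\Gamma$ with $\sum_hF(x,y_h)=0$.*

**Proof.** (i) Let $g_a=g(\|x-v_a\|^2)$, so that $|g_a-1|\le\theta-\kappa$. For $|u|_*\le\kappa$ and $|t|\le\theta-\kappa$, put
$$\nu_a=\big(\theta+t\lambda_a(x)-\ell_a(u)\big)/g_a\ge0 .$$
Then $\sum\nu_ag_a=1+t$ and $\sum\nu_ag_av_a=tx-u$. Hence $\sum\nu_ag_a(x-v_a)=x+u$. The sum $\sum\nu_a$ is at most $1$ at $t=\kappa-\theta$ and at least $1$ at $t=\theta-\kappa$. For some $t$ it equals $1$, and then $\sum\nu_af_a=u$.

If $|u|_*\le\kappa/2$, then $u+\frac\kappa{12}(u-f_a)$ is still in the simplex. So the $a$th coordinate of $u$ is at least $\kappa/(12+\kappa)$.

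(ii) For $1\le a\le d$, choose a path $\gamma_a:[0,1]\to\Gamma$ from $v_0$ to $v_a$. For $t\in\mathbb R^d$, put
$$\Theta(t)=Kf_0+\sum_{a=1}^d\Big[\lfloor t_a\rfloor(f_a-f_0)+F\big(x,\gamma_a(t_a-\lfloor t_a\rfloor)\big)-f_0\Big].$$
This map is continuous. It differs by at most $10d$ in $|\cdot|_*$ from the affine bijection $\Theta_0(t)=Kf_0+\sum_at_a(f_a-f_0)$. By Brouwer's theorem, $\Theta$ has a zero $t$.

At this zero, $|\Theta_0(t)/K|_*\le\kappa/2$. By (i), the numbers $t_1,\dots,t_d$ and $K-\sum_at_a$ are all at least $K\kappa/13\ge d$. Thus $\Theta(t)$ is a sum of $\lfloor t_a\rfloor$ copies of each $f_a$ with $a\ge1$, of $d$ terms from the paths, and of $K-d-\sum_a\lfloor t_a\rfloor\ge0$ copies of $f_0$. $\square$

Part (ii) balances a player exactly with a bounded number of equal weights. It is related to the fact that suitable sums of continua have interior [14]. The next lemma absorbs all reaction forces in the core.

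**Lemma 3.** *There is $\Lambda=\Lambda(d,\kappa,\varphi_0)\ge1$ with the following property. Let a weighted graph be placed in $\Gamma$, with vertices $0,\dots,d$ at $v_0,\dots,v_d$ and no weights among these. Suppose the other vertices are balanced and have total degree $B>0$. Then one can insert weights $w_{ab}=w_{ba}\in[B,\Lambda B]$, $0\le a,b\le d$, so that every vertex is balanced and $k_a\ge2B/\eta^2$.*

**Proof.** Let $y$ range over the other vertices. Write $\gamma_{ij}=w_{ij}g_{ij}$ with $g_{ij}=g(\|p_i-p_j\|^2)$, and $\lambda_a(j)=\lambda_a(p_j)$. For a parameter $Z$, prescribe
$$k_a=\theta Z-\sum_yk_y\lambda_a(y),\qquad\gamma_{ab}=\theta k_a-\sum_y\gamma_{ay}\lambda_b(y)\quad(a\ne b).\tag{6}$$

We first check symmetry. The balance of $y$ gives
$$\sum_j\gamma_{yj}\big(\lambda_a(y)-\lambda_a(j)\big)=k_y\big(\lambda_a(y)-\theta\big).$$
Multiply by $\lambda_b(y)$, subtract the same identity with $a$ and $b$ exchanged, and sum over $y$. The terms with $j\notin\{0,\dots,d\}$ cancel in pairs. What remains is
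$$\sum_y\big[\gamma_{by}\lambda_a(y)-\gamma_{ay}\lambda_b(y)\big]=\theta\sum_yk_y\big(\lambda_a(y)-\lambda_b(y)\big),$$
which says that $\gamma_{ab}=\gamma_{ba}$.

Put $w_{ab}=\gamma_{ab}/g_{ab}$, and choose the loop $w_{aa}$ so that vertex $a$ has degree $k_a$. For $b\neq a$, (6) gives
$$\ell_b\Big(\sum_jw_{aj}F(v_a,p_j)\Big)=-\gamma_{ab}-\sum_y\gamma_{ay}\lambda_b(y)+\theta k_a=0 .$$
These $d$ functionals are independent, so $a$ is balanced.

Finally, with implied constants depending only on $d$,
$$w_{ab}=\frac{\theta^2Z}{g_{ab}}+O(B),\qquad w_{aa}=\theta Z\Big(1-\sum_{b\ne a}\frac\theta{g_{ab}}\Big)+O(B).$$
Since $g_{ab}\ge d\theta+\kappa$, the last parenthesis is at least $\kappa$. It suffices to take $Z/B$ large in terms of $d,\kappa,\varphi_0$. $\square$

We also need a simple estimate. Let $W'$ be the part of $W$ between disjoint vertex sets $X$ and $Y$. From $2|f_if_j|\le f_i^2/\eta+\eta f_j^2$ we obtain
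$$\sum_{j\in Y}w_{ij}\le\eta^2k_i\ \text{ for all }i\in X\quad\Longrightarrow\quad\|D^{-1/2}W'D^{-1/2}\|\le\eta.\tag{7}$$

### 3.3 Topology design

**Theorem 2** (Sparse graphs). *Let $\Gamma$ be admissible with margin $\kappa$, let $\sigma=\pm1$, and let $\varepsilon,\rho>0$. There are $N_0,k_{\max},\mu>0$ such that every $(\varepsilon,\rho)$-sample $p$ of size $N\ge N_0$ admits a connected simple graph with the following properties.*

*(i) It encodes a configuration $z^*$ with $\|z^*-p\|_\infty\le3\varepsilon$.*

*(ii) Its degrees are at most $k_{\max}$, and the nonzero eigenvalues of $\Psi'(z^*)$ on $H^d$ are at least $\mu$.*

*(iii) If $\Gamma$ is path-connected, it has at most $CN$ edges, where $C$ depends only on $d,\kappa,\varphi_0$.*

**Proof.** Choose a maximal set $x_1,\dots,x_L\in\Gamma$ with mutual distances greater than $2\varepsilon$. Assign each player $i$ to a point $x_l$ nearest to $p_i$. The $l$th cell then has $N_l\ge\rho N$ players, all with desired positions within $2\varepsilon$ of $x_l$. Put $m_l=\lceil LN_l/N\rceil$, so that $m_l\le L$ and $\sum_lm_l\le2L$.

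The model below and the integer $T$ depend on the sample only through $(m_l)$. This list takes finitely many values, so the constants are uniform over samples.

*Step 1: a weighted model.* Place a *follower* vertex at each $x_l$. By Lemma 2, there are points $y_{lh}\in\Gamma$ and numbers $\nu_{lh}>0$ with
$$\sum_h\nu_{lh}=1,\qquad\sum_h\nu_{lh}F(x_l,y_{lh})=0 .$$
If $\Gamma$ is path-connected, we use part (ii), so that $\nu_{lh}=1/K$.

Place a separate *relay* vertex at each $y_{lh}$, and join it to its follower with weight $m_l\nu_{lh}$. Then the followers are balanced.

Place $d+1$ core vertices at the $v_a$, and let $\Lambda_1=\max\{5/\kappa,2/\eta^2\}$. Join each relay to the core with total weight $\Lambda_1m_l\nu_{lh}$. Split this weight according to Lemma 2(i), applied at $y_{lh}$ with $u=-F(y_{lh},x_l)/\Lambda_1$. This balances the relays. Complete the graph by Lemma 3.

The model is connected and balanced, and $\mathrm{vol}\le C_1L$ with $C_1=C_1(d,\kappa,\varphi_0)$. Followers account for at most a fraction $\eta^2/2$ of each relay's degree. Relays account for at most the same fraction of each core degree. By (7), the singletons $\{0\},\dots,\{d\}$ form a core. By Theorem 1, the model encodes its placement.

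*Step 2: rational weights.* Replace the positive weights by nearby rationals, keeping the follower degrees equal to $m_l$. In the path-connected case, leave the follower weights unchanged.

Compose the new energy with recentering for the new weights. On compact subsets of the old space $H^d$, this function is uniformly close to the old energy. It therefore has a local minimum in any prescribed neighborhood of the old minimizing orbit, once the perturbation is small enough.

After recentering and an orthogonal map, we obtain an equilibrium $\zeta$ of the rational model within $\varepsilon$ of the old placement. We may assume that its core points are affinely independent, that $\mathrm{vol}\le2C_1L$, and that both fractions in Step 1 are at most $\eta^2$. If $\Gamma$ is not path-connected, let $K$ be a common denominator of the new $\nu_{lh}$.

*Step 3: a simple graph.* Let $T$ be a large multiple of $K$ such that all $Tw_{st}$ are even integers. Put $n=\lceil KN/(LT)\rceil$. For large $N$ we have $nT\le2KN/L$.

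To each relay or core vertex, assign a class of $n$ players whose desired positions are within $\varepsilon$ of its old location. For large $T$ and $N$, these classes need at most $\rho N/2$ players in total, so they can be chosen disjoint. The remaining players of cell $l$, at least $\rho N/2$ of them, form the class of follower $l$. We join the classes as follows.

- For core vertices $a\le b$, take a $Tw_{ab}$-regular graph on $n$ vertices from Theorem A in the Appendix. Use it inside the class if $a=b$. Use its adjacency matrix as the biadjacency matrix between the classes if $a<b$.
- Between a relay class $s$ and a core class $a$, use any simple $Tw_{sa}$-regular bipartite graph.
- For follower $l$, form $nTm_l/K$ bundles. Each bundle has $K\nu_{lh}$ half-edges directed to relay $(l,h)$, for every $h$. The number of bundles lies between $N_l$ and $2N$, so we can give each player of the class between $1$ and $\lceil4/\rho\rceil$ bundles. List the half-edges directed to one relay class player by player, and attach them cyclically to its $n$ members. Each member receives $Tm_l\nu_{lh}$ of them, and no edge is repeated once $n\ge K\lceil4/\rho\rceil$.

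The degrees are bounded independently of $N$. The number of edges is $nT\,\mathrm{vol}/2\le2C_1KN$, which proves (iii). The graph is connected because the expanders inside the core classes are connected.

*Step 4: convergence.* Each player of class $s$ has exactly the fraction $w_{st}/k_s$ of its neighbors in class $t$. Placing every class $s$ at $\zeta_s$ therefore gives an equilibrium $z^*$. It is stiff, and $\|z^*-p\|_\infty\le3\varepsilon$.

Let $W_0$ equal $Tw_{ab}/n$ on the block of core classes $a,b$. By Theorem A, the core block differs from $W_0$ by $O(\sqrt T)$ in norm, while the core degrees are $Tk_a$. For large $T$, the normalized norm of this difference is at most $\eta$. By (7), each of the other two layers of edges contributes at most $\eta$. Since $3\eta=\varphi_0/4$, the graph has a core, and Theorem 1 gives (i).

The self-adjoint operator $\Psi'(z^*)$ preserves the subspace of $H^d$ of vectors that are constant on classes. There it coincides with the Hessian of the rational model, which does not depend on $N$. Vectors in the orthogonal complement have zero sum on each core class. On them, $\Psi'(z^*)\ge\varphi_0/4$ by Lemma 1 and (4). This proves (ii). $\square$

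In Theorem 2, the players of one class share their limiting position. Dense graphs give a finer result.

**Theorem 3** (Dense graphs). *Let $\Gamma$ be admissible and $\sigma=\pm1$. There is $r=r(\Gamma,\varphi)>0$ such that for each $\rho>0$ there are $N_0$ and $C$ with the following property. For every $(r,\rho)$-sample $p$ of size $N\ge N_0$, some connected simple graph encodes a configuration $z^*$ with*
$$\|z^*-p\|_\infty\le C\sqrt{\log N}/N .$$

The proof is in the Appendix.

**Remark 1.** If the desired positions are more than $2C\sqrt{\log N}/N$ apart, the limiting positions in Theorem 3 are distinct. For large $N$, this covers samples of solid regions with spacing of order $N^{-1/d}$. It does not cover samples of curves with spacing of order $1/N$.

## 4 Game analysis

Suppose $\mathcal G^\sigma$ encodes $z^{\sigma*}$. As in [1,4], we derive the running costs from the value functions:
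$$V^\sigma=\alpha_\sigma\Big[E^\sigma(z^\sigma)-\min_{H^d}E^\sigma+\frac\sigma2\|\delta\|^2\Big],$$
$$q_i^\sigma=2\alpha_\sigma^2\|\Psi^\sigma(z^\sigma)\|_\pi^2+2\sigma\alpha_\sigma(\alpha_+-\alpha_-)\|\delta\|^2-\pi_i\|u_i^{\sigma*}(x)\|^2.\tag{8}$$
These formulas involve only $\varphi$, the gains and the graphs. The running costs need not be nonnegative, since the passive players are rewarded for separating the centers.

**Theorem 4.** *Under Assumption 1, let $\Gamma^\pm$ be admissible shapes. For each $\sigma$, let $p^\sigma$ be a sufficiently large sample as in Theorem 2 or Theorem 3, and let $\mathcal G^\sigma$ and $z^{\sigma*}$ be given by that theorem. Then:*

*(i) The feedback laws (1) are Nash equilibrium strategies for the costs (2), (8).*

*(ii) The manifold $\mathcal M(z^{+*},z^{-*})$ is locally exponentially stable, and almost every Nash equilibrium trajectory converges to a point of it.*

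*Thus Problem 1 is solved with the error and degree bounds of those theorems.*

**Proof.** By (3), $\dot\delta=-(\alpha_+-\alpha_-)\delta$. So when all players use (1),
$$\dot V^\sigma=-\tfrac12\big(q_i^\sigma+\pi_i\|u_i^{\sigma*}\|^2\big).$$
Moreover, $\partial V^\sigma/\partial x_i^\sigma=\alpha_\sigma\pi_i(\Psi_i^\sigma+\delta)=-\pi_iu_i^{\sigma*}$.

Suppose player $i$ alone uses another input $u$. The solution exists for all time because (1) has linear growth. Along it,
$$\tfrac12\big(q_i^\sigma+\pi_i\|u\|^2\big)+\dot V^\sigma=\tfrac12\pi_i\|u-u_i^{\sigma*}(x)\|^2 .$$
Hence
$$J_i^\sigma=V^\sigma(x(0))+\frac{\pi_i}2\int_0^\infty\|u-u_i^{\sigma*}(x)\|^2dt,$$
which proves (i).

The map $x\mapsto(z^+,z^-,\delta,c^+)$ is a linear isomorphism. By (3), the two shapes evolve independently, $\delta$ decays exponentially, and $c^+$ converges. Part (ii) now follows from Definition 4. $\square$

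**Corollary 1** (Encirclement and counter-encirclement). *Use the graphs of Theorem 2 for both groups, with the same $\varepsilon$. Suppose $\Gamma^{-\sigma}$ lies in the ball of radius $r_1$ about the origin, and the convex hull of $\Gamma^\sigma$ contains the concentric ball of radius $r_2>r_1+7\varepsilon$. Then, from almost every initial state, group $-\sigma$ eventually stays in the interior of the convex hull of group $\sigma$.*

**Proof.** Every point of $\Gamma^\sigma$ is within $4\varepsilon$ of a point of $z^{\sigma*}$. Comparing support functions shows that the hull of $z^{\sigma*}$ contains the ball of radius $r_2-4\varepsilon$. The other configuration lies in the ball of radius $r_1+3\varepsilon$. Both balls are invariant under $O(d)$. $\square$

We now show that the admissibility threshold is sharp for the active group.

**Theorem 5.** *Let $\sigma=+1$ and $\varphi(R^2)>\theta$, where $R>0$. There is $\varepsilon>0$ such that no graph, of any size, has an equilibrium within Hausdorff distance $\varepsilon$ of the vertex set of a regular simplex with edge length $R$. Consequently, under Assumption 1, the active group can approximate every shape if and only if*
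$$\sup\varphi\le\frac1{d+1}.$$

**Proof.** Suppose $z$ is such an equilibrium, and let $\lambda_a$ be the barycentric coordinates of the simplex. Choose $a$ with $\lambda_a(0)\le\theta$, and a player $i$ within $\varepsilon$ of the $a$th vertex. Its balance equation is
$$z_i=\frac1{k_i}\sum_jw_{ij}\big(1-\varphi(s_{ij})\big)(z_i-z_j).$$
Apply the linear part of $\lambda_a$. The left side is at least $1-\theta-O(\varepsilon)$. On the right, a neighbor near the same vertex contributes $O(\varepsilon)$. Any other neighbor contributes $1-\varphi(R^2)+O(\varepsilon)$.

Therefore $\varphi(R^2)\le\theta+O(\varepsilon)$, with a constant independent of the graph. This fails for small $\varepsilon$. Conversely, if $\sup\varphi\le\theta$, every shape is admissible and Theorem 2 applies. $\square$

## 5 Examples

**A universal law.** Let
$$\varphi(s)=\frac{1+2s}{10+10s},\qquad\alpha_+=2,\qquad\alpha_-=1 .$$
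Every planar shape is admissible with margin $2/15$, and every shape in $\mathbb R^3$ with margin $1/20$. So one absolute constant bounds the average degree needed for all path-connected shapes in these dimensions, at every size and accuracy, once the group is large enough. The order $N$ of the edge count is optimal for connected graphs. The constants in our proofs are large, and we have not optimized them.

**Softened inverse-square repulsion.** The active players of [1] repel with an inverse-square force. A softened version of this force is
$$1-\varphi(s)=\gamma(1+s/b^2)^{-3/2},\qquad b>0,\quad \frac d{d+1}<\gamma<1 .$$
Its critical diameter is
$$R_*=b\Big[\big(\gamma(d+1)/d\big)^{2/3}-1\Big]^{1/2}.$$
Every shape of diameter less than $R_*$ can be approximated. The active group cannot approximate the vertex set of a regular simplex with edge length greater than $R_*$.

**Random samples.** Draw the $p_i$ independently from any probability measure with support $\Gamma$. Apply the law of large numbers to the balls of a finite $\varepsilon/2$-net. Almost surely, for some $\rho>0$ and all large $N$, the points form an $(\varepsilon,\rho)$-sample. So the graph can also prescribe, approximately, how the players are distributed over the shape.

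## 6 Conclusion

Under one fixed game, unweighted graphs alone lead two large groups to approximate any two admissible shapes from almost every initial state. Within our class of laws, the active group can approximate all shapes exactly when $\sup\varphi\le1/(d+1)$. We leave open the exact threshold for the passive group, the case of singular interactions such as those of [1], and whether the maximum degree can also be made independent of the accuracy for path-connected shapes.

## Appendix

We use two published results.

**Theorem A** (Friedman [15]). *For every even $k\ge4$ and all large $n$, there is a connected simple $k$-regular graph on $n$ vertices whose adjacency eigenvalues other than $k$ have modulus at most $2\sqrt k$.*

**Theorem B** (Bansal, Dadush, Garg and Lovett [16, Theorem 1.3], rescaled). *Given finitely many vectors $b_e$ with $\|b_e\|\le1$ and numbers $w_e\in[0,1]$, there are random $A_e\in\{0,1\}$ such that $Y=\sum_e(A_e-w_e)b_e$ satisfies $\mathbb E\exp(h\cdot Y)\le\exp(5\|h\|^2)$ for all $h$.*

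For symmetric $(u_{ij})$ and skew-symmetric $\Omega$, pairing the terms $(i,j)$ and $(j,i)$ gives
$$\sum_{i,j}u_{ij}\,(\Omega p_i)\cdot F(p_i,p_j)=0.\tag{9}$$
The next lemma shows that this is the only constraint on the forces a core can produce.

**Lemma 4.** *Let $C_0,\dots,C_d$ be disjoint sets of size $n$, with $\|p_i-v_a\|\le r$ for $i\in C_a$. Let vectors $R_i$, indexed by their union, satisfy $\sum_iR_i\cdot\Omega p_i=0$ for all skew-symmetric $\Omega$. If $r$ and $1/n$ are small enough, there is a symmetric matrix $u$ with zero diagonal such that*
$$\frac1n\sum_ju_{ij}F(p_i,p_j)=R_i,\qquad\max_{i,j}|u_{ij}|\le C\|R\|_\infty .$$
*The thresholds and $C$ depend only on $\Gamma$ and $\varphi$.*

**Proof.** On symmetric $u$ and skew-symmetric $\Omega$, define
$$\mathcal T_0(u,\Omega)_i=\frac1n\sum_b\sum_{j\in C_b}u_{ij}F(v_a,v_b)+\Omega v_a\qquad(i\in C_a).$$
We show that $\mathcal T_0$ has a right inverse that is bounded in the maximum norms, uniformly in $n$.

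First suppose $R$ has zero sum on each class. By Lemma 2, there are linear functionals $t_{ab}$ with $\sum_bt_{ab}(y)F(v_a,v_b)=y$ for all $y$. Take $\Omega=0$ and $u_{ij}=t_{ab}(R_i)+t_{ba}(R_j)$ for $i\in C_a$, $j\in C_b$.

For $R$ constant on classes, take $u$ constant on blocks. This gives a linear map independent of $n$. Let $(e_a)$ be orthogonal to its range. The diagonal blocks give $e_a\cdot v_a=0$. The other blocks then give $(e_a-e_b)\cdot(v_a-v_b)=0$. Hence $e_a=\Omega'v_a+t$ with $\Omega'$ skew-symmetric. Now $t\cdot v_a=0$ for all $a$, so $t=0$. Orthogonality to $(\Omega'v_a)$ gives $\Omega'=0$. The map is therefore onto.

The map
$$\mathcal T(u,\Omega)_i=\frac1n\sum_{j\ne i}u_{ij}F(p_i,p_j)+\Omega p_i$$
differs from $\mathcal T_0$ by $O(r+1/n)$. By a Neumann series, it also has a bounded right inverse. If $\mathcal T(u,\Omega)=R$, pairing with $\Omega p$ and using (9) gives $\Omega p=0$. $\square$

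**Proof of Theorem 3.** *Step 1: exact fractional weights.* In this step, implied constants depend only on $\Gamma$ and $\varphi$.

Take $r$ so small that the closed $r$-balls about the $v_a$ are disjoint. Choose a class $C_a$ of $n=\lfloor\rho N/2\rfloor$ players with desired positions in each ball. The other $N'\ge N/2\ge n$ players are followers.

For a follower $i$, let $\nu_a(i)\ge\kappa/13$ be the barycentric coordinates of $0$ with respect to the points $F(p_i,v_a)$. Apply Lemma 3 with these weights and $B=N'$, obtaining core weights $\omega_{ab}\in[N',\Lambda N']$. Put $s=n^2/(2\Lambda N')$, and define symmetric weights on the players by
$$w_{ij}=\frac{s\nu_a(i)}n\quad(i\text{ a follower},\ j\in C_a),\qquad w_{ij}=\frac{s\omega_{ab}}{n^2}\quad(i\in C_a,\ j\in C_b).$$
There are no weights between followers. Call the core block $W_0$. Its entries lie in $[1/(2\Lambda),1/2]$. Every player would be balanced if each class $C_a$ were placed exactly at $v_a$.

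Now use the true positions and delete the loops. For each follower, recompute $\nu_a(i)$ with $F(p_i,v_a)$ replaced by the mean of $F(p_i,p_j)$ over $j\in C_a$. The simplex in Lemma 2 is uniformly nondegenerate, so $\nu_a(i)$ changes by $O(r)$. The followers are then balanced.

Each core player has imbalance $O(rn+1)$. By (9), these imbalances satisfy the hypothesis of Lemma 4. Changing the core weights by $O(r+1/n)$ therefore balances every player exactly.

We can now fix $r$, independently of $\rho$, so that for large $N$:

- all weights lie in $[0,1]$, and the off-diagonal core weights are at least $1/(4\Lambda)$;
- followers carry at most a fraction $2\eta^2/3$ of each core degree;
- the core block differs from $W_0$ by at most $\eta/2$ in normalized norm;
- for some $c>0$, $\sum_{a<b}(e_{ab}^{\rm T}Me_{ab})^2\ge c\|M\|^2$ whenever $M$ is symmetric and $\|e_{ab}-(v_a-v_b)\|\le3r$.

*Step 2: rounding.* From now on, constants may also depend on $\rho$. Put $\tau=\sqrt{\log N}/N$.

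For each pair $e=\{i,j\}$ of positive weight, form a vector with $F(p_i,p_j)$ in block $i$, $F(p_j,p_i)$ in block $j$, and $1$ in an extra coordinate reserved for $e$. These vectors have bounded norm. By Theorem B, each unit linear functional of $Y$ exceeds $t$ in modulus with probability at most $2e^{-ct^2}$.

Apply this with $t=C\sqrt{\log N}$ to the $dN$ force coordinates, and to the normalized functionals that count each player's core and non-core neighbors. Apply it with $t=C\sqrt N$ to $f^{\rm T}(A-W)f$, for $f$ in a $1/4$-net of the unit sphere with at most $9^N$ points. A union bound gives a simple graph $A$ such that
$$\max_i\Big\|\sum_jA_{ij}F(p_i,p_j)\Big\|\le C\sqrt{\log N},\qquad\|A-W\|\le C\sqrt N,$$
and all these neighbor counts are within $C\sqrt{N\log N}$ of their weighted values.

For large $N$, every player has at least $cN$ core neighbors, and any two core classes are joined by at least $cN^2$ edges. The bound on $\|A-W\|$ forces an edge between any two disjoint sets of at least $cN$ core players. Hence the graph is connected. By (7) and Step 1, it has a core.

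For this graph, $\|\Psi(p)\|_\infty\le C\tau$. The center of $p$ equals $\sigma\sum_i\pi_i\Psi_i(p)=O(\tau)$. Subtracting it, we may assume that $p\in H^d$, with the same bound on $\Psi(p)$.

*Step 3: a uniform inverse.* Let $J=\Psi'(p)$. Let $X$ be the orthogonal complement of $\{\Omega p:\Omega^{\rm T}=-\Omega\}$ in $H^d$, and let $\Pi$ be the orthogonal projection onto $X$.

Write $h\in X$ as $h=Mp+h'$, where the coordinates of $h'$ lie in $U$. This is possible with $\|M\|\le C\|h\|_\pi$, because the means of $p$ on the core classes form a uniformly nondegenerate simplex. Let $M_s$ be the symmetric part of $M$.

Since $S_p(Mp,\cdot)=\langle M\Psi(p),\cdot\rangle$, Lemma 1 gives
$$S_p(h)\ge\tfrac{\varphi_0}4\|h'\|_\pi^2-C\tau\|h\|_\pi^2 .$$
The edges between core classes give
$$B_p(h)\ge\tfrac12B_p(Mp)-B_p(h')\ge c\|M_s\|^2-C\|h'\|_\pi^2 .$$
As $B_p\ge0$, we may add a small multiple of the second inequality to the first to bound (4) from below. Also $\|h\|_\pi\le\|M_sp+h'\|_\pi$, because $h$ is orthogonal to $(M-M_s)p$. For large $N$ we conclude that
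$$\langle h,Jh\rangle\ge c\|h\|_\pi^2\qquad(h\in X).$$

Next, $(Jh)_i=J_ih_i+k_i^{-1}\sum_{j\in\mathcal N_i}J_{ij}h_j$, where $J_i\ge\varphi_0I$ and all blocks are bounded. Since $k_i\ge cN$, the second term is $O(\|h\|_\pi)$. Furthermore, $\|\Omega p\|_\pi\ge c\|\Omega\|$, so $I-\Pi$ is bounded from $\|\cdot\|_\pi$ to $\|\cdot\|_\infty$. Consequently,
$$\varphi_0\|h\|_\infty\le\|\Pi Jh\|_\infty+C\|h\|_\pi\le C'\|\Pi Jh\|_\infty\qquad(h\in X).$$

*Step 4: an exact equilibrium.* Near $p$, the second derivative of $\Psi$ is bounded in the maximum norm, uniformly in $N$. For a suitable $C$ and large $N$, the map
$$h\mapsto h-(\Pi J|_X)^{-1}\Pi\Psi(p+h)$$
is therefore a contraction of $\{h\in X:\|h\|_\infty\le C\tau\}$ into itself.

At its fixed point, $z^*=p+h$ satisfies $\Psi(z^*)=\Omega p$ for some skew-symmetric $\Omega$. By (9),
$$0=\langle\Psi(z^*),\Omega z^*\rangle\ge(c-C\tau)\|\Omega\|^2 .$$
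So $\Omega=0$, and $z^*$ is an equilibrium. It is stiff by the choice of $r$, and Theorem 1 completes the proof. $\square$

## References

[1] P. Zhou, Y. Xu, Y. Li, B. Wahlberg, X. Hu. A differential game approach to intrinsic encirclement control. arXiv:2502.19933, 2025.

[2] W. Song, J. Markdahl, S. Zhang, X. Hu, Y. Hong. Intrinsic reduced attitude formation with ring inter-agent graph. *Automatica* 85, 2017.

[3] S. Zhang, W. Song, F. He, Y. Hong, X. Hu. Intrinsic tetrahedron formation of reduced attitude. *Automatica* 87, 2018.

[4] Y. Li, X. Hu. A differential game approach to intrinsic formation control. *Automatica* 136, 2022.

[5] Z. Yao, Y. Yao, X. Hu. An emergence-oriented approach to circular formation. arXiv:2506.05157, 2025.

[6] B. Nabet, N. E. Leonard. Tensegrity models and shape control of vehicle formations. arXiv:0902.3710, 2009.

[7] Z. Lin, L. Wang, Z. Chen, M. Fu, Z. Han. Necessary and sufficient graphical conditions for affine formation control. *IEEE Trans. Automat. Control* 61, 2016.

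[8] X. Chen, M.-A. Belabbas, T. Başar. Global stabilization of triangulated formations. *SIAM J. Control Optim.* 55, 2017.

[9] J. Zhao, Y. Wu, H. García de Marina. Almost-global planar formation control on any connected graph without a common orientation. arXiv:2611.27595, 2026.

[10] M. Khosravi Farsani. Selective synthesis of twisted states in circulant oscillator networks. arXiv:2612.20323, 2026.

[11] R. Connelly. Rigidity and energy. *Invent. Math.* 66, 1982.

[12] M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.* 20, 2010.

[13] U. A. Khan, S. Kar, J. M. F. Moura. Distributed sensor localization in random environments using minimal number of anchor nodes. *IEEE Trans. Signal Process.* 57, 2009.

[14] T. Banakh, E. Jabłońska, W. Jabłoński. The continuity of additive and convex functions which are upper bounded on non-flat continua in $\mathbb R^n$. *Topol. Methods Nonlinear Anal.* 54, 2019.

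[15] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195, 2008.

[16] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *Proc. STOC*, 2018. Theorem numbering as in arXiv:1708.01079.

[17] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 1984.

[18] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.
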